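\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Fixed Point Convergence in Quadratic Network Aggregative Games via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network aggregative games with strongly convex quadratic costs and compact convex constraints. Parise, Grammatico, Gentile and Lygeros gave four sets of conditions on the costs and on the network under which a Picard--Banach, Krasnoselskij or Mann iteration converges globally to a fixed point of the aggregation mapping. We give a short, self-contained proof of their theorem under the same conditions. One algebraic identity shows that the fixed point residual satisfies the same inequality in all four cases, with an explicit weight matrix. This inequality yields both existence and convergence, without any fixed point theorem. We also obtain their bound on the mean field Nash error by a direct comparison of costs. Finally, for symmetric networks and symmetric couplings that satisfy a monotonicity condition, the same proof covers indefinite couplings and constant steps below an explicit threshold.
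\end{abstract}

\section{Introduction}
In many multi-agent systems, an agent is affected by the others only through a weighted average of their decisions. In opinion dynamics this average is the prevailing view among the agent's contacts, while in demand response it determines the price of energy. When the weights come from a graph, one obtains a \emph{Network Aggregative} (NA) game. When they are uniform, one obtains a deterministic \emph{Mean Field} (MF) game. In both settings, a basic question is whether repeated optimal responses lead to an equilibrium.

For quadratic costs and convex constraints, this question was studied in \cite{mf} with a central coordinator and in \cite{source} with local communications only. (See also the later article \cite{journal}; our numbering and comparisons refer to the preprint \cite{source}.) The central result, \cite[Theorem~3]{source}, establishes global convergence in four cases. Its proof shows that the update mapping is, respectively, contractive, nonexpansive, firmly nonexpansive or strictly pseudocontractive. This takes six lemmas and a proposition, which rely in part on \cite{mf}. A different convergence theorem is then cited for each class.

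Later work has mostly considered other hypotheses or other dynamics. The variational inequality approach of \cite{vi} treats best response dynamics with general costs, under conditions that make the equilibrium unique. Proximal dynamics over graphs with self-loops are analyzed in \cite{prox}, and best responses followed by a correction step in \cite{correct}. Closer to our method is \cite{dynamic}, where cocoercivity in a weighted norm is used to design a different, centrally coordinated iteration.

Here we keep the iterations and the hypotheses of \cite{source} and simplify the proof. The idea is to estimate the \emph{residual} of the update mapping, in a norm adapted to it. The four classes of mappings are then unnecessary, and the three iterations differ only in their step sizes. In two of the cases, we borrow the norm from He's projection and contraction method for linear variational inequalities \cite{he}. Remark~\ref{rem:credit} details this and our other debts.

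Our contributions are arranged as follows.
\begin{itemize}
\item After recalling the model in Section~\ref{sec:setting}, we relate fixed points to equilibria in Section~\ref{sec:nash}. A comparison of costs recovers \cite[Theorem~2, Corollary~1]{source} with an explicit constant.
\item In Section~\ref{sec:iter} we state the convergence theorem, describe its new proof, and give an extension for symmetric data.
\item In Section~\ref{sec:app} we deduce an admissible range of constant steps for demand response over a symmetric network.
\end{itemize}
Section~\ref{sec:end} offers closing comments. Appendix~A proves the only lemma that we need, and Appendix~B proves the results of the main text.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The relations $\succ$, $\succcurlyeq$, $\prec$, $\preccurlyeq$ include symmetry of the matrices involved. For $S\succ0$, $\|x\|_S^2:=x^\top Sx$. The identity matrix is $I$, the vector of ones is $\one$, and $\otimes$ is the Kronecker product. A vector $z\in\R^{Nn}$ has blocks $z^1,\dots,z^N\in\R^n$. The $(i,j)$ entry of $P^\nu$ is $P^\nu_{ij}$.

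\section{Game setting and previous work}\label{sec:setting}
We use the model of \cite{source}. Agent $i\in\{1,\dots,N\}$ chooses $x\in\X^i\subset\R^n$ and, given an aggregate $\sigma\in\R^n$, pays
\begin{equation}\label{eq:cost}
J^i(x,\sigma):=q_i\,x^\top Qx+2(C\sigma+c_i)^\top x ,
\end{equation}
where $C\in\R^{n\times n}$ and $c_i\in\R^n$. The network has weighted adjacency matrix $P\in[0,1]^{N\times N}$.

\begin{assumption}[Game data]\label{as}
The sets $\X^i$ are nonempty, convex and compact, $Q\succ0$, every $q_i$ is positive, and $P\one=\one$. \hfill$\square$
\end{assumption}

After $\nu\ge1$ rounds of communication, agent $i$ knows the aggregate $\sum_jP^\nu_{ij}x^j$. In the MF game, its cost depends instead on the population average.

\begin{definition}[Nash equilibria]
Strategies $\bar x^i\in\X^i$ form a NA Nash equilibrium with $\nu$ communications if, for all $i$ and all $y\in\X^i$,
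\[\textstyle
J^i\big(\bar x^i,\sum_jP^\nu_{ij}\bar x^j\big)\le J^i\big(y,P^\nu_{ii}y+\sum_{j\ne i}P^\nu_{ij}\bar x^j\big).
\]
With $\bar\sigma:=\frac1N\sum_j\bar x^j$, they form a MF $\varepsilon$-Nash equilibrium if
\[
J^i(\bar x^i,\bar\sigma)\le J^i\big(y,\bar\sigma+\tfrac1N(y-\bar x^i)\big)+\varepsilon
\]
for all $i$ and all $y\in\X^i$. \hfill$\square$
\end{definition}

The optimal response of agent $i$ to a fixed signal $z^i$ is the unique minimizer
\[
x^{i\star}(z^i):=\argmin_{x\in\X^i}J^i(x,z^i).
\]
Let $x^\star(z)\in\R^{Nn}$ have blocks $x^{i\star}(z^i)$, and let $\W_s:=P^s\otimes I_n$. The \emph{aggregation mapping} is
\begin{equation}\label{eq:agg}
\A_\nu(z):=\W_\nu\,x^\star(z).
\end{equation}

\section{On fixed points and Nash equilibria}\label{sec:nash}
We first explain why the fixed points of $\A_\nu$ matter. Let $D$ satisfy $\|x\|\le D$ on $\bigcup_i\X^i$, and define the consensus error
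\[\textstyle
\eta_\nu:=\max_i\sum_j\big|P^\nu_{ij}-\frac1N\big| .
\]

\begin{theorem}\label{th:nash}
Let Assumption~\ref{as} hold, let $\bar a=\A_\nu(\bar a)$, and set $\bar x^i:=x^{i\star}(\bar a^i)$. These strategies form a MF $\varepsilon$-Nash equilibrium with
\begin{equation}\label{eq:eps}
\varepsilon=4\|C\|D^2\big(\tfrac1N+\eta_\nu\big).
\end{equation}
If $P^\nu_{ii}=0$ for all $i$, they also form a NA Nash equilibrium with $\nu$ communications. \hfill$\square$
\end{theorem}

\begin{corollary}\label{cor:mf}
For each $N$, consider a game that satisfies Assumption~\ref{as} and $\lim_{\nu\to\infty}P^\nu=\frac1N\one\one^\top$, with $C$ and $D$ independent of $N$.
\begin{enumerate}
\item Let $\varepsilon>0$ and $N>4\|C\|D^2/\varepsilon$. For all sufficiently large $\nu$, every fixed point of $\A_\nu$ yields a MF $\varepsilon$-Nash equilibrium.
\item If $P=P^\top$ and its eigenvalues on $\one^\perp$ have modulus at most $\mu<1$, then the error \eqref{eq:eps} is at most $4\|C\|D^2(\frac1N+\sqrt N\mu^\nu)$. \hfill$\square$
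\end{enumerate}
\end{corollary}

Corollary~\ref{cor:mf} contains \cite[Theorem~2, Corollary~1]{source} and needs no uniform bounds on $q_i$ or $c_i$. The last claim of Theorem~\ref{th:nash}, with its immediate proof, is from \cite[Theorem~1]{source}. That result also derives from Brouwer's theorem that a fixed point exists under Assumption~\ref{as} alone. We neither use nor reprove this fact.

\section{Iterative schemes and their convergence}\label{sec:iter}
Write $\nu=\nu_1+\nu_2$ with integers $\nu_1,\nu_2\ge0$. In \cite[Algorithm~2]{source}, the agents communicate $\nu_1$ times, optimize, communicate $\nu_2$ more times, and average the result with their previous signal:
\begin{equation}\label{eq:iter}
\begin{aligned}
a_k&=\W_{\nu_1}z_k,\\
z_{k+1}&=(1-\alpha_k)z_k+\alpha_k\W_{\nu_2}x^\star(a_k).
\end{aligned}
\end{equation}
There are three choices of steps:
\begin{itemize}
\item Picard--Banach (P--B): $\alpha_k=1$;
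\item Krasnoselskij (K): $\alpha_k=\lambda\in(0,1)$;
\item Mann (M): $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
\end{itemize}
Define
\[
M_i:=\begin{bmatrix}q_iQ&-C\\-C^\top&q_iQ\end{bmatrix}.
\]

\begin{theorem}[{\cite[Theorem~3]{source}}]\label{th:main}
Let Assumption~\ref{as} and one row of the following table hold, with $\nu$ even in cases 3 and 4.
\begin{center}\small
\begin{tabular}{@{}llccc@{}}
&steps&$(\nu_1,\nu_2)$&cost (all $i$)&network\\\toprule
1.&P--B&$(0,\nu)$&$M_i\succ0$&$\|P\|\le1$\\
2.&K&$(0,\nu)$&$M_i\succcurlyeq0$&$\|P\|\le1$\\
3.&P--B&$(\nu/2,\nu/2)$&$-q_iQ\preccurlyeq C\prec0$&$P=P^\top$\\
4.&M&$(\nu/2,\nu/2)$&$C\succ0$&$P=P^\top$\\\bottomrule
\end{tabular}
\end{center}
Then, for every initial signal in $\R^{Nn}$, the sequence $(a_k)$ in \eqref{eq:iter} converges to a fixed point of $\A_\nu$. In case 1, $\A_\nu$ has exactly one fixed point. \hfill$\square$
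\end{theorem}

To describe the proof, we write \eqref{eq:iter} as
\begin{equation}\label{eq:res}
\begin{aligned}
z_{k+1}&=z_k-\alpha_kR(z_k),\\
R(z)&:=z-\W_{\nu_2}x^\star(\W_{\nu_1}z).
\end{aligned}
\end{equation}
We show that the residual $R$ satisfies, for all $z$ and $w$,
\begin{equation}\label{eq:key}
\|R(z)-R(w)\|^2\le\big(R(z)-R(w)\big)^\top S\,(z-w).
\end{equation}
In coordinates where $Q=I$ and $\min_iq_i=1$, the weight is $S=(1+\|C\|)I$ in cases 1 and 2, and $S=2I+I_N\otimes C$ in cases 3 and 4. Every row of the table gives
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\limsup_{k\to\infty}\alpha_k\|S\|<2 .
\end{equation}
Existence and convergence both follow from \eqref{eq:key} and \eqref{eq:steps} by expanding one square (Lemma~\ref{lem} in Appendix~A).

\begin{remark}[Origin of the ingredients]\label{rem:credit}
The sensitivity estimate \eqref{eq:sens} below is standard. It is also used in \cite{mf,source}, and \cite{source} exploits the symmetry of $P$ as we do. Inequality \eqref{eq:key} is a form of cocoercivity. For the projection residual of a monotone linear variational inequality with matrix $M$, and with $w$ a solution, it holds with $S=I+M$; this is the basic estimate of \cite{he}, see also \cite{st}. Our computation in cases 3 and 4 is its two-point version for $M=I+C$, carried through the network. Lemma~\ref{lem} is classical in content \cite{bp,groetsch}. Its proof combines a minimal displacement argument, in the spirit of \cite{pazy}, with the usual Fej\'er argument \cite[Chapter~5]{bc}. Our contribution is the direct reduction of all of Theorem~\ref{th:main} to \eqref{eq:key}. \hfill$\square$
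\end{remark}

In \cite{source}, cases 3 and 4 use the weights $-C$ and $C$, so $C$ has to be definite. The weight $2I+C$ imposes no such requirement, and the same proof gives the following extension.

\begin{corollary}\label{cor:ext}
Let Assumption~\ref{as} hold, with $P=P^\top$, $C=C^\top$ and $\nu_1\ge\nu_2$. Set $q:=\min_iq_i$ and suppose that, for some $\kappa\ge0$,
\[
-q\,I_N\otimes Q\preccurlyeq P^{\nu_1-\nu_2}\otimes C\preccurlyeq\kappa q\,I_N\otimes Q .
\]
If $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\limsup_k\alpha_k<2/(2+\kappa)$, then $(a_k)$ converges to a fixed point of $\A_\nu$ from every initial signal. \hfill$\square$
\end{corollary}

The upper matrix bound holds for $\kappa$ large and only restricts the steps. The lower one is a monotonicity condition, which for $\nu_1=\nu_2$ reads $qQ+C\succcurlyeq0$.

\section{A network application}\label{sec:app}
In the demand-response model of \cite[Section~VI-B]{source}, one has $Q=I$, $q_i=\rho_i>0$ and $C=\frac p2I$, where $p>0$ is the slope of the price function. Let $\rho:=\min_i\rho_i$. When $p>2\rho$, the only scheme covered by \cite[Corollary~3]{source} uses vanishing steps, with $P=P^\top$ and $\nu_1=\nu_2$. In the same setting, Corollary~\ref{cor:ext} applies with $\kappa=p/(2\rho)$ and allows every constant step
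\[
0<\alpha<\frac{4\rho}{4\rho+p}.
\]
For the values $\rho=0.1$ and $p=2$ simulated in \cite{source}, this means $\alpha<1/6$, whatever the population size.

\section{Conclusion and Outlook}\label{sec:end}
The four convergence statements of \cite{source} follow from one inequality for the residual and one condition on the steps. Beyond linear algebra, the proof uses only first-order optimality and compactness. It concerns synchronous updates over a fixed network. We leave open whether a comparable argument handles asynchronous or time-varying communications, and we do not claim that the step threshold in Corollary~\ref{cor:ext} is optimal.

\section*{Appendix A}
\begin{lemma}\label{lem}
Let $R:\R^m\to\R^m$ be such that $z\mapsto z-R(z)$ is bounded. If \eqref{eq:key} and \eqref{eq:steps} hold for some $S\succ0$, then every sequence with $z_{k+1}=z_k-\alpha_kR(z_k)$ converges to a zero of $R$. \hfill$\square$
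\end{lemma}

\begin{IEEEproof}
By \eqref{eq:key} and the Cauchy--Schwarz inequality, $R$ is Lipschitz continuous. Let $e=z-w$, $r=R(z)-R(w)$ and $\alpha>0$. Expanding the square and using \eqref{eq:key} gives
\begin{equation}\label{eq:square}
\|e-\alpha r\|_S^2\le\|e\|_S^2-\alpha\big(2-\alpha\|S\|\big)\|r\|^2 .
\end{equation}

\emph{Existence.} Since $\|R(z)\|_S\to\infty$ as $\|z\|\to\infty$, the set $Z$ of minimizers of $\|R(\cdot)\|_S$ is nonempty and bounded. Take $z\in Z$, $\alpha=1/\|S\|$ and $w=z-\alpha R(z)$. Then \eqref{eq:square} reads
\[
\alpha^2\|R(w)\|_S^2\le\alpha^2\|R(z)\|_S^2-\alpha\|R(z)-R(w)\|^2 .
\]
Minimality forces $R(w)=R(z)$, and so $w\in Z$. By induction, $z-j\alpha R(z)\in Z$ for all integers $j\ge0$. As $Z$ is bounded, $R(z)=0$.

\emph{Convergence.} By \eqref{eq:steps} and \eqref{eq:square}, there are $\delta>0$ and $k_0$ such that, for every zero $w$ of $R$ and every $k\ge k_0$,
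\begin{equation}\label{eq:fejer}
\|z_{k+1}-w\|_S^2\le\|z_k-w\|_S^2-\delta\alpha_k\|R(z_k)\|^2 .
\end{equation}
Hence $(z_k)$ is bounded and $\sum_k\alpha_k\|R(z_k)\|^2<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\|R(z_k)\|=0$, so a subsequence of $(z_k)$ converges to a zero $\bar z$. By \eqref{eq:fejer} with $w=\bar z$, the distance $\|z_k-\bar z\|_S$ is eventually nonincreasing. It therefore tends to zero.
\end{IEEEproof}

\section*{Appendix B}

\subsection*{Proof of Theorem~\ref{th:nash} (Fixed points and equilibria)}
Fix $i$ and $y\in\X^i$. By definition, $J^i(\bar x^i,\bar a^i)\le J^i(y,\bar a^i)$ and $\bar a^i=\sum_jP^\nu_{ij}\bar x^j$. If $P^\nu_{ii}=0$, this is the NA Nash condition. In general $\|\bar\sigma-\bar a^i\|\le D\eta_\nu$. Since $J^i$ is affine in its second argument,
\begin{align*}
&J^i(\bar x^i,\bar\sigma)-J^i\big(y,\bar\sigma+\tfrac1N(y-\bar x^i)\big)\\
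&\quad=J^i(\bar x^i,\bar a^i)-J^i(y,\bar a^i)\\
&\qquad+2(\bar x^i-y)^\top C(\bar\sigma-\bar a^i)+\tfrac2N\,y^\top C(\bar x^i-y)\\
&\quad\le4\|C\|D^2\big(\eta_\nu+\tfrac1N\big).\tag*{$\blacksquare$}
\end{align*}

\subsection*{Proof of Corollary~\ref{cor:mf} (Large populations)}
For fixed $N$ we have $\eta_\nu\to0$, which gives the first claim. For the second, $\|P^\nu-\frac1N\one\one^\top\|\le\mu^\nu$. Each row of this matrix thus has Euclidean norm at most $\mu^\nu$, so $\eta_\nu\le\sqrt N\mu^\nu$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:main} (Convergence of the iterations)}

\subsubsection*{Coordinates}
Let $q:=\min_iq_i$ and $L:=(qQ)^{1/2}$, and multiply each agent's strategies and signals by $L$. This operation commutes with every $\W_s$. It replaces $(q_i,Q,C,c_i)$ by $(q_i/q,\,I,\,L^{-1}CL^{-1},\,L^{-1}c_i)$ and preserves the matrix inequalities in the table, by congruence. We may thus assume that $Q=I$ and $\min_iq_i=1$. Put $\gamma:=\|C\|$. For an agent with $q_i=1$, the Schur complement of $M_i$ is $I-C^\top C$, so the four cost conditions give, in order,
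\[
\gamma<1,\qquad\gamma\le1,\qquad-I\preccurlyeq C\prec0,\qquad C\succ0 .
\]
In every case $\|P\|\le1$, because the norm of a symmetric stochastic matrix equals its spectral radius, which is $1$.

\subsubsection*{The inequality}
Fix $z,w\in\R^{Nn}$. Let $x$ and $y$ be the optimal responses to $u:=\W_{\nu_1}z$ and $v:=\W_{\nu_1}w$, and set
\[
e:=z-w,\qquad d:=x-y,\qquad f:=\W_{\nu_2}d .
\]
Then $R(z)-R(w)=e-f$. The first-order optimality conditions give
\begin{align*}
(q_ix^i+Cu^i+c_i)^\top d^i&\le0,\\
(q_iy^i+Cv^i+c_i)^\top d^i&\ge0 .
\end{align*}
Subtract them and sum over $i$. Since $q_i\ge1$ and $\|P\|\le1$,
\begin{equation}\label{eq:sens}
\|f\|^2\le\|d\|^2\le-d^\top(P^{\nu_1}\otimes C)\,e .
\end{equation}
For a weight $S=2I+H$ we have the identity
\begin{align*}
&(e-f)^\top Se-\|e-f\|^2=(e-f)^\top(e+f+He)\\
&\qquad=e^\top(I+H)e-\big(\|f\|^2+f^\top He\big).
\end{align*}
Therefore \eqref{eq:key} is equivalent to
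\begin{equation}\label{eq:check}
\|f\|^2+f^\top He\le e^\top(I+H)e .
\end{equation}

In cases 1 and 2, take $H=(\gamma-1)I$. By \eqref{eq:sens}, $\|f\|\le\|d\|\le\gamma\|e\|$. The left side of \eqref{eq:check} is then at most $\big(\gamma^2+(1-\gamma)\gamma\big)\|e\|^2=\gamma\|e\|^2$, which is the right side.

In cases 3 and 4, take $H=I_N\otimes C$. As $P=P^\top$ and $\nu_1=\nu_2$, we have $f^\top He=d^\top(P^{\nu_1}\otimes C)e$. The left side of \eqref{eq:check} is then nonpositive by \eqref{eq:sens}, while the right side is nonnegative because $H\succcurlyeq-I$.

Thus \eqref{eq:key} holds in all cases, with $S\succcurlyeq I$.

\subsubsection*{Conclusion}
In cases 1 and 3, $\alpha_k=1$ and $H\prec0$, so $\alpha_k\|S\|=\|S\|<2$. In case 2, $\alpha_k\|S\|\le2\lambda<2$. In case 4, $\alpha_k\to0$. Hence \eqref{eq:steps} holds. Moreover, $z-R(z)$ is bounded because the sets $\X^i$ are. By Lemma~\ref{lem}, $z_k$ converges to some $\bar z=\W_{\nu_2}x^\star(\W_{\nu_1}\bar z)$. Multiplying by $\W_{\nu_1}$ gives
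\[
a_k\to\bar a:=\W_{\nu_1}\bar z=\W_\nu x^\star(\bar a)=\A_\nu(\bar a).
\]
Finally, in case 1, let $z$ and $w$ be fixed points of $\A_\nu$. Then $f=e$, so $\|e\|\le\gamma\|e\|$ with $\gamma<1$, and $z=w$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:ext} (Symmetric data)}
In the coordinates above, $H:=P^{\nu_1-\nu_2}\otimes C$ satisfies $-I\preccurlyeq H\preccurlyeq\kappa I$, and again $f^\top He=d^\top(P^{\nu_1}\otimes C)e$. So \eqref{eq:check} holds as in cases 3 and 4. Since $I\preccurlyeq S\preccurlyeq(2+\kappa)I$, the steps satisfy \eqref{eq:steps}. Lemma~\ref{lem} and multiplication by $\W_{\nu_1}$ complete the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{mf}
S.~Grammatico, F.~Parise, M.~Colombino, and J.~Lygeros, ``Decentralized convergence to Nash equilibria in constrained deterministic mean field control,'' arXiv:1410.4421, 2014.

\bibitem{source}
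F.~Parise, S.~Grammatico, B.~Gentile, and J.~Lygeros, ``Network aggregative games and distributed mean field control via consensus theory,'' arXiv:1506.07719, 2015.

\bibitem{journal}
F.~Parise, S.~Grammatico, B.~Gentile, and J.~Lygeros, ``Distributed convergence to Nash equilibria in network and average aggregative games,'' \emph{Automatica}, vol.~117, 108959, 2020.

\bibitem{vi}
F.~Parise and A.~Ozdaglar, ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' arXiv:1712.08277, 2017.

\bibitem{prox}
C.~Cenedese, G.~Belgioioso, Y.~Kawano, S.~Grammatico, and M.~Cao, ``Asynchronous and time-varying proximal type dynamics multi-agent network games,'' arXiv:1909.11203, 2019.

\bibitem{correct}
P.~Latafat, T.~Tatarenko, and A.~Bemporad, ``Correcting best responses: Decision-dependent proximal point methods for monotone games,'' arXiv:2612.21003, 2026.

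\bibitem{dynamic}
S.~Grammatico, ``Dynamic control of agents playing aggregative games with coupling constraints,'' arXiv:1609.08962, 2016.

\bibitem{he}
B.~He, ``A new method for a class of linear variational inequalities,'' \emph{Math. Program.}, vol.~66, pp.~137--144, 1994.

\bibitem{st}
M.~V. Solodov and P.~Tseng, ``Modified projection-type methods for monotone variational inequalities,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~1814--1830, 1996.

\bibitem{bp}
F.~E. Browder and W.~V. Petryshyn, ``Construction of fixed points of nonlinear mappings in Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~20, pp.~197--228, 1967.

\bibitem{groetsch}
C.~W. Groetsch, ``A note on segmenting Mann iterates,'' \emph{J. Math. Anal. Appl.}, vol.~40, pp.~369--372, 1972.

\bibitem{pazy}
A.~Pazy, ``Asymptotic behavior of contractions in Hilbert space,'' \emph{Israel J. Math.}, vol.~9, pp.~235--240, 1971.

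\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\end{thebibliography}
\end{document}
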